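# Detecting changes in covariance via differences: an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar data, a ratio of variances can be tested through a difference of logarithms. We ask whether the multivariate ratio statistic $T$ of Ryan and Killick can likewise be replaced by the norm of a difference between summaries of two segments. The data are independent, centred and Gaussian in dimension $p\ge3$, and the shorter segment has length $\ell$, at least a large multiple of $p$. We require one threshold to be valid for every covariance matrix, and to be exceeded by a fixed factor when there is a change. The ratio statistic meets this requirement once the population value of $T$ is of order $p^2/\ell$. For arbitrary summaries in a Hilbert space, we prove that the smallest achievable value is $\exp\{\Theta(p^2/\ell)\}-1$. For summaries in any normed space of dimension $d$, with a level of order $1/d$ and a factor of at least four, we prove a lower bound with exponent of order $p^2/(\ell\log d)$. A randomised statistic attains this exponent. Under this requirement, differences therefore need exponentially or almost exponentially large changes when $\ell$ is of order $p$ and the summaries are Hilbert valued or of polynomial dimension.

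*Keywords:* changepoint, ratio matrices, variance stabilisation, lower bound

## 1 Introduction

When a sensor array or a camera is monitored over time, little may be known about the covariance of its readings. A detection threshold that works whatever this covariance may be is then valuable. It is also convenient to reduce each segment to a summary and compare segments by subtraction, since summaries can be stored and reused. For a single variable the logarithm of the sample variance provides both properties. This paper determines the cost of having both when there are many variables.

Many methods for covariance changes subtract summaries. Wang, Yu and Rinaldo (2021) take the operator norm of a difference of sample covariances. Avanesov and Buzun (2018) take the largest entry of a standardised difference of precision estimates. Kernel methods subtract mean features in a Hilbert space (Arlot, Celisse and Harchaoui, 2019), and matrix logarithms are another natural summary (Arsigny et al., 2007).

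Ryan and Killick (2023) point out that a difference of covariance estimates has a null distribution which depends on the unknown covariance. They use the eigenvalues of the ratio of the two sample covariances instead, and Dörnemann and Dette (2024) develop a likelihood ratio process with the same invariance. These statistics need a joint matrix computation for each pair of segments. This leaves open whether a better summary, acting as a multivariate logarithm, would make the ratio unnecessary.

Two kinds of lower bound are relevant. The minimax bounds of Wang, Yu and Rinaldo (2021) and Moen (2024) apply to all procedures, so they cannot distinguish differences from ratios. Closer to our question are the obstructions to exact variance stabilisation. Covariance stabilising transformations need not exist (Holland, 1973), the Fisher metric of the normal model is curved (Skovgaard, 1984), and curvature prevents geodesic Gaussian kernels from being positive definite at all bandwidths (Feragen, Lauze and Hauberg, 2015). These results do not say how much power is lost by the best approximate transformation. We know of no earlier bound on that loss.

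In Section 2 we define difference statistics and the performance required of them. In Section 3 we give the lower bounds, together with statistics that attain their exponents. Section 4 discusses thresholds and segment lengths. All proofs are in the appendices.

## 2 Two Sample Tests Based on Differences

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent, with $X_i\sim\mathcal N(0,\Sigma_1)$ for $i\le\tau$ and $X_i\sim\mathcal N(0,\Sigma_2)$ for $i>\tau$. Both matrices are positive definite and otherwise unrestricted. We treat the split $\tau$ as known and write
$$\ell=\min(\tau,n-\tau),\qquad M=p^2/\ell .$$
If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of the ratio matrix $\Sigma_2^{-1}\Sigma_1$, the *size* of the change is
$$T(\Sigma_1,\Sigma_2)=\sum_{j=1}^p\left\{(1-\lambda_j)^2+(1-\lambda_j^{-1})^2\right\}.$$
The ratio statistic of Ryan and Killick, before standardisation, is $T$ evaluated at the two sample covariances.

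**Definition 2.1.** A *difference statistic* with values in a separable Banach space $\mathcal E$ has the form
$$D=\|\Phi_1(X_{1:\tau},\omega)-\Phi_2(X_{\tau+1:n},\omega)\|_{\mathcal E}.$$
Here $\Phi_1,\Phi_2$ are arbitrary measurable maps, and $\omega$ is a random seed, uniform on $[0,1]$ and independent of the data.

The maps may depend on $p$, $\tau$ and $n$. They need not be continuous, bounded or functions of the sample covariance. The seed allows random projections and random features.

Fix a *margin* $K>1$.

**Definition 2.2.** A statistic $D$ is *$(\rho,\alpha)$-separating* if there is a number $v>0$ such that

1. $\mathbb P_{\Sigma,\Sigma}(D>v)\le\alpha$ for every $\Sigma$;
2. $\mathbb P_{\Sigma_1,\Sigma_2}(D>Kv)\ge0.9$ whenever $T(\Sigma_1,\Sigma_2)\ge\rho$.

In other words, every threshold between $v$ and $Kv$ gives a valid and powerful test, whatever the underlying covariance.

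Throughout, $c$ and $C$ are positive constants that depend at most on $K$ and may change between occurrences. Every result below assumes the following.

**Assumption 2.1.** We have $p\ge3$ and $\ell\ge C_0p$, where $C_0$ is a sufficiently large constant depending only on $K$.

The ratio statistic provides the benchmark.

**Proposition 2.3.** *The ratio statistic is $(CM,e^{-3p})$-separating.*

## 3 Limits of Difference Statistics

Our first result determines how well a difference in a Hilbert space can do.

**Theorem 3.1.**

1. *If a difference statistic with values in a Hilbert space is $(\rho,0.1)$-separating, then $\rho\ge e^{cM}-1$.*
2. *There is such a statistic, using no seed, which is $(e^{CM}-1,\,e^{-3p})$-separating.*

When $\ell\ge p^2$ this is of the same order as the benchmark. When $\ell$ is of order $p$, the ratio statistic separates changes of size $Cp$, whereas every Hilbert difference fails on some change of size $e^{cp}$.

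The operator norm and the maximum norm are not Hilbert norms. The next result covers every finite dimensional norm.

**Theorem 3.2.** *Let $K\ge4$.*

1. *Suppose a difference statistic takes values in a normed space of dimension $d\ge2$, and is $(\rho,1/(20000d))$-separating for some $\rho\ge1$. Then*
$$\rho\ge d^{-1}\exp(cM/\log d).$$
2. *If $C\le d\le e^p$, there is a randomised difference statistic with values in $(\mathbb R^d,\|\cdot\|_\infty)$ which is $(\rho,5d^{-3})$-separating for*
$$\rho=Cp^2\exp(CM/\log d).$$

For example, let the summaries be $p\times p$ matrices, with $\ell$ of order $p$ and $p$ large. At level $1/(20000p^2)$, the smallest size that can be separated is $\exp\{\Theta(p/\log p)\}$. The maximum norm attains this. So does the operator norm, by taking $d=p$ in part 2 and using diagonal matrices.

Both lower bounds come from a result which involves no threshold or margin. Put $k=\lfloor p/3\rfloor$. Call a spectrum *balanced* if it consists of $\lambda_1,\dots,\lambda_k\ge1$, their reciprocals, and $p-2k$ further ones. Balanced spectra of every positive size exist.

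**Theorem 3.3.** *Let $\Psi$ be a measurable map from samples of length $\ell$ to the unit ball of a separable Hilbert space. Fix $\eta>0$ and a balanced spectrum of size $\rho>0$. There are $\Sigma_1,\Sigma_2$ whose ratio matrix has this spectrum and for which*
$$\|\mathbb E_{\Sigma_1}\Psi-\mathbb E_{\Sigma_2}\Psi\|\le\eta+C\exp\left\{-\frac{cM}{\log(1+\rho/\eta^2)}\right\}+2e^{-\ell/2}.$$
*The constants are absolute.*

The proofs of the lower bounds use power only at the pair supplied by Theorem 3.3. They therefore remain true if power is required only against one prescribed balanced spectrum of size $\rho$.

The upper bounds use a deliberately distorted covariance estimate. Let segment $i$ have length $n_i$. Take the lower Cholesky factor of its matrix of sums of squares and products, and divide column $j$ by $\sqrt{n_i-j+1}$. Call the result $\hat L_i$. For $0<a\le1$, set
$$\Delta=\operatorname{diag}(e^{a},e^{2a},\dots,e^{pa}),\qquad f_i=\text{the density of }\mathcal N(0,\hat L_i\Delta^2\hat L_i^T).\tag{1}$$
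This has the form of the estimator of James and Stein (1961), but with geometrically increasing weights. Theorem 3.1 uses the Hellinger distance $\|\sqrt{f_1}-\sqrt{f_2}\|_{L^2}$. Theorem 3.2 samples from $f_1$ and $f_2$ through a shared Poisson process, a device used in information theory (Li and El Gamal, 2018).

Informally, the weights reduce the squared sampling error from $p^2/\ell$ to $p/(\ell a)$, while shrinking a change by a factor as large as $e^{ap}$. Bounded error requires $a$ of order $p/\ell$, which gives the exponent $M$.

To show that no summary does better, we view sampling as a random translation in a group of triangular matrices, and place the change in the centre of that group. Averaging Hilbert valued maps over a group follows Aharoni, Maurey and Mityagin (1985). The contraction of central directions is familiar for the Heisenberg group (Austin, Naor and Tessera, 2013), where Fourier analysis of random walks leads to operators resembling that of our Lemma A.3 (Bump et al., 2017). The main new step is Lemma A.4. It accumulates a small loss over about $p/3$ successive regressions and yields the sharp dependence on dimension.

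## 4 Practical Considerations

### 4.1 The Threshold and the Margin

The margin is an essential part of our question. When $\tau=n/2$, the Hellinger distance between the two fitted normal distributions is a monotone function of the likelihood ratio. A Hilbert difference with a very finely tuned threshold therefore reproduces the likelihood ratio test. Theorem 3.1 shows that fine tuning cannot be avoided. For changes of size less than $e^{cM}-1$, the valid and powerful thresholds never span a factor $K$.

The threshold $v$ does not depend on the data. Bootstrap thresholds are outside our results. So are statistics normalised using both segments together, such as that of Aue et al. (2009).

Small levels, as in Theorem 3.2, arise naturally in a scan. For multiple changes Ryan and Killick test each split at a level of order $n^{-2}$. This meets our condition for $d=p^2$ once $n/p$ exceeds a constant.

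### 4.2 Required Segment Length

The bounds also apply to changes with bounded variance ratios. Suppose the ratio matrix has $k$ eigenvalues equal to $2$, another $k$ equal to $1/2$, and the rest equal to $1$. This spectrum is balanced and has size $5k/2$. Substituting this size in the results above gives the following.

**Corollary 4.1.** *Consider separating this spectrum from no change, uniformly over the underlying covariance.*

1. *The ratio statistic succeeds at level $0.1$ when $\ell\ge Cp$.*
2. *For Hilbert differences at level $0.1$, the condition $\ell\ge cp^2/\log p$ is necessary and $\ell\ge Cp^2/\log p$ is sufficient.*
3. *For differences of $p\times p$ matrices in any norm, with $K\ge4$ and level $1/(20000p^2)$, the condition $\ell\ge cp^2/\log^2p$ is necessary.*

## 5 Conclusion

For Gaussian data, with a threshold that has a margin and is free of the covariance, no transformation of the separate segments can replace the ratio matrix in moderate dimensions. The best Hilbert difference needs changes of size $\exp\{\Theta(p^2/\ell)\}-1$. Under the conditions of Theorem 3.2, other norms reduce the exponent only by the logarithm of their dimension.

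There are two further limitations. The least favourable covariances in the proof are extremely ill conditioned, so the lower bounds do not apply if the condition number is known to be bounded. Also, the constants have not been optimised, and the results do not predict performance at a particular small $p$.

## A Auxiliary Results

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. All constants in this appendix are absolute. For an $m\times p$ standard Gaussian matrix $Z$ with $m\ge p$, Theorem II.13 of Davidson and Szarek (2001) bounds the extreme singular values:
$$\mathbb P\{s_{\max}(Z)>\sqrt m+\sqrt p+t\}\le e^{-t^2/2},\qquad \mathbb P\{s_{\min}(Z)<\sqrt m-\sqrt p-t\}\le e^{-t^2/2}.\tag{2}$$

### A.1 Sampling as a Random Translation

Let $q=p-k$, and note that $k\ge p/5$ and $q-k\ge k$. Divide the coordinates into the blocks
$$\{1,\dots,k\},\ \{k+1\},\ \dots,\ \{q\},\ \{q+1,\dots,p\}.$$
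Let $G$ be the group of block lower triangular matrices whose diagonal blocks are identities. Lebesgue measure on the free entries, written $|\cdot|$, is invariant under multiplication on either side. Put
$$\Omega_t=\{u\in G:|u_{jl}|\le t^{j-l}\text{ for all }j>l\}.$$

**Lemma A.1.** *For each $y\in G$, the proportion of $u\in\Omega_t$ with $uy\notin\Omega_t$ tends to zero as $t\to\infty$.*

*Proof.* The map $\delta_t(u)=(t^{j-l}u_{jl})$ is conjugation by a diagonal matrix. It is an automorphism of $G$, multiplies the measure by a constant, and maps $\Omega_1$ onto $\Omega_t$. The proportion therefore equals that of $u\in\Omega_1$ with $u\delta_{1/t}(y)\notin\Omega_1$. Now $\delta_{1/t}(y)\to I$, and the boundary of $\Omega_1$ has measure zero. ∎

Write $Y_{(j)}$ for the first $j$ columns of a matrix $Y$, and $Y_j$ for column $j$.

**Lemma A.2.** *An $\ell\times p$ standard Gaussian matrix can be written as $Z=YN^T$, where $N\in G$, distinct column blocks of $Y$ are orthogonal, and $\|Y\|\le\|Z\|$. Given $Y$, the rows of $N$ are independent. The free part of row $j>k$ has conditional law $\mathcal N(0,(Y_{(i)}^TY_{(i)})^{-1})$, where $i=\min(j-1,q)$.*

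*Proof.* Let each block of $Y$ be the residual of the corresponding block of $Z$ after regression on the earlier blocks of $Y$. Let $N$ contain the regression coefficients. The blocks of $Y$ are mutually orthogonal, and each is a projection of a block of $Z$. Hence $\|Y\|\le\|Z\|$.

Given the earlier blocks of $Z$, the coefficient vectors and residuals of the current block are independent. The coefficient vectors have the stated law, and the law of the residuals depends only on the earlier blocks of $Y$. Multiplying these conditional laws proves the claim. ∎

The next lemma is an uncertainty principle. A function must be spread out to survive smoothing, but concentrated to survive multiplication by a decaying weight.

**Lemma A.3.** *Let $\zeta$ be a centred Gaussian vector in $\mathbb R^k$ with $\mathbb E|\zeta|^2=s>0$. Let $\varepsilon>0$ and $1\le h\le1/\varepsilon$, and put*
$$V(x)=(1+\varepsilon|x|^2/s)^{-\varepsilon h^2}.$$
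*Then for nonnegative $F,\tilde F\in L^2(\mathbb R^k)$, with $c_0=1/500$,*
$$\int F(x)V(x)\,\mathbb E\tilde F(x+\zeta)\,dx\le e^{-c_0\varepsilon h}\|F\|_2\|\tilde F\|_2 .$$

*Proof.* By scaling take $s=1$ and $\|F\|_2=1$. Put $\delta=\varepsilon h\le1$, $g=VF$ and $\bar g=\mathbb Eg(\cdot-\zeta)$, and write $\|\bar g\|_2^2=1-\beta$. The integral equals $\langle\bar g,\tilde F\rangle$, so it suffices to prove $\beta\ge\delta/250$. Suppose this fails.

Let $w=\delta^{-1/2}\ge1$. For $|x|>w$ we have
$$V(x)^2\le(1+1/h)^{-2\varepsilon h^2}\le e^{-\delta}\le1-\delta/2.$$
Use the subscripts "in" and "out" for restriction to $|x|\le w$ and $|x|>w$. Then
$$1-\beta\le\|g\|_2^2\le1-(\delta/2)\|F_{\rm out}\|_2^2.$$
It follows that $\|g_{\rm out}\|_2^2\le0.01$ and $\|g_{\rm in}\|_2^2\ge0.98$.

Let $\xi$ be the difference of two independent copies of $\zeta$. Then
$$\mathbb E\|g(\cdot+\xi)-g\|_2^2=2\|g\|_2^2-2\|\bar g\|_2^2\le2\beta.$$
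With $r=\lceil2w\rceil\le3w$, the triangle inequality gives
$$\mathbb E\|g(\cdot+r\xi)-g\|_2^2\le2r^2\beta\le18\beta/\delta.$$

Since $\mathbb E|\xi|^2=2$ and $\mathbb E|\xi|^4\le12$, the Paley–Zygmund inequality gives $\mathbb P(|\xi|>1)\ge1/12$. On this event $g_{\rm in}$ and its translate by $r\xi$ have disjoint supports, so
$$\|g(\cdot+r\xi)-g\|_2\ge\sqrt{1.96}-0.2>1.$$
Thus $1/12\le18\beta/\delta$. This gives $\beta\ge\delta/216$, a contradiction. ∎

Write $u\in G$ as
$$u=\begin{pmatrix}A&0\\B&I_k\end{pmatrix},\qquad B\in\mathbb R^{k\times q}.$$
For $f\in L^2(G)$ with values in a complex Hilbert space, take the unitary Fourier transform in $B$:
$$\hat f(A,x)=(2\pi)^{-kq/2}\int f(A,B)e^{-i\operatorname{tr}(Bx)}\,dB,\qquad x\in\mathbb R^{q\times k}.$$
Let $x_j$ be row $j$ of $x$, let $x_{1:j}$ be the first $j$ rows, and put $\Xi=x_{1:k}$. Let $\Pi_R$ be the orthogonal projection onto the frequencies with $\|\Xi\|_F\ge k/R$. Finally, with $Y,N$ as in Lemma A.2, define
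$$(P_Yf)(u)=\mathbb E\{f(uN)\mid Y\}.$$
This is a contraction on $L^2(G)$.

**Lemma A.4.** *If $\|Y\|^2\le9\ell$, then for every $R>0$,*
$$\|\Pi_RP_Y\|\le C\exp\{-cM/\log(1+R^2)\}.$$

*Proof.* All expectations are conditional on $Y$. Put $\varepsilon=1/(9\ell)$. For $k\le j\le q$ define
$$s_j=\operatorname{tr}\{x_{1:j}^T(Y_{(j)}^TY_{(j)})^{-1}x_{1:j}\}.$$
The orthogonality of the blocks of $Y$ gives
$$s_k\ge\varepsilon\|\Xi\|_F^2,\qquad s_j=s_{j-1}+|x_j|^2/|Y_j|^2\ge s_{j-1}+\varepsilon|x_j|^2\quad(j>k).\tag{3}$$

Write $N$ as $(N',W)$ in the coordinates $(A,B)$. Then $uN=(AN',BN'+W)$. Hence the Fourier transform of $f(\cdot N)$ at $(A,N'x)$ is $e^{i\operatorname{tr}(Wx)}\hat f(AN',x)$. By Lemma A.2, $W$ is independent of $N'$ and $\mathbb Ee^{i\operatorname{tr}(Wx)}=e^{-s_q/2}$.

Take $g$ with $g=\Pi_Rg$. Let $F(x)$ and $\tilde F(x)$ be the $L^2(dA)$ norms of $\hat f(\cdot,x)$ and $\hat g(\cdot,x)$. The map $x\mapsto N'x$ preserves Lebesgue measure and fixes $\Xi$. Apply Plancherel's theorem, average over $W$, and use the Cauchy–Schwarz inequality in $A$. This gives
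$$|\langle P_Yf,g\rangle|\le\int_{\|\Xi\|_F\ge k/R}F(x)\,e^{-s_q/2}\,\mathbb E\tilde F(N'x)\,dx.\tag{4}$$

Suppose first that $R\le1$. By (3), the right side of (4) is at most $\exp\{-\varepsilon k^2/(2R^2)\}\|f\|_2\|g\|_2$. This suffices because $R^2\le2\log(1+R^2)$.

Now let $R>1$. Put
$$L=\log(e+R)\le2\log(1+R^2),\qquad h=c_0k/(4L).$$
If $h<1$, then $M/L\le p/L\le20/c_0$, and the lemma follows from $\|P_Y\|\le1$ by taking $C$ large. So assume $h\ge1$, and note that $h\le k\le1/\varepsilon$.

Let $\theta=\varepsilon h^2$. We have $e^{-s/2}\le(\theta/s)^\theta$ for all $s>0$. On the domain of (4), $\theta/s_k\le h^2R^2/k^2\le e^{2L}$. Therefore (3) gives
$$e^{-s_q/2}\le e^{2L\theta}\prod_{j=k+1}^qV_j,\qquad V_j=(1+\varepsilon|x_j|^2/s_{j-1})^{-\theta}.\tag{5}$$

For fixed $x$, row $j>k$ of $N'x$ is $x_j+\zeta_j$, where the $\zeta_j$ are independent centred Gaussian vectors. The law of $\zeta_j$ depends only on $x_{1:j-1}$, and $\mathbb E|\zeta_j|^2=s_{j-1}$. Let $F_j$ and $\tilde F_j$ be the $L^2$ norms of $F$ and $\tilde F$ over the rows after row $j$. Set
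$$\mathcal I_j=\int F_j(x_{1:j})\Big(\prod_{i=k+1}^jV_i\Big)\,\mathbb E\tilde F_j(\Xi,x_{k+1}+\zeta_{k+1},\dots,x_j+\zeta_j)\,dx_{1:j}.$$

Fix $x_{1:j-1}$ and $\zeta_{k+1},\dots,\zeta_{j-1}$, and apply Lemma A.3 in the variable $x_j$. This gives $\mathcal I_j\le e^{-c_0\varepsilon h}\mathcal I_{j-1}$. Also $\mathcal I_k\le\|f\|_2\|g\|_2$ by the Cauchy–Schwarz inequality. There are $q-k\ge k$ steps, so (4) and (5) yield
$$\|\Pi_RP_Y\|\le\exp(2L\varepsilon h^2-c_0k\varepsilon h)=\exp\{-c_0^2k^2/(72\ell L)\}.$$
Since $k\ge p/5$, the lemma follows. ∎

### A.2 Triangular Factors

For an invertible matrix $g$, define
$$[g]^2=\|gg^T-I\|_F^2+\|(gg^T)^{-1}-I\|_F^2.$$
Then $[g]=[g^T]=[g^{-1}]$ and $T(L_1L_1^T,L_2L_2^T)=[L_1^{-1}L_2]^2$.

**Lemma A.5.**

1. *If $\|h\|,\|h^{-1}\|\le2$, then $[hg]$ and $[gh]$ are at most $4[g]+[h]$.*
2. *If $\|g-I\|_F,\|g^{-1}-I\|_F\le t$, then $[g]\le4t+2t^2$. If $\|g-I\|\le1/2$, then $[g]\le11\|g-I\|_F$.*
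3. *If $g$ is lower triangular with positive diagonal, then $\|g-I\|_F$ and $\|g^{-1}-I\|_F$ are at most $[g]$.*

*Proof.* For part 1, use $hgg^Th^T-I=h(gg^T-I)h^T+(hh^T-I)$ and the corresponding identity for the inverse. Transposing gives the bound on $[gh]$.

For part 2, expand $gg^T-I$ in terms of $g-I$, and do the same for the inverse. In the second case this gives $\|gg^T-I\|_F\le2.5\|g-I\|_F$, while $\|(gg^T)^{-1}\|\le4$.

For part 3, let $\mu_j$ be the eigenvalues of $gg^T$. Then
$$\|g-I\|_F^2\le\sum_{j>l}g_{jl}^2+\sum_j(g_{jj}^2-1-2\log g_{jj})=\sum_j(\mu_j-1-\log\mu_j).$$
Each term in the last sum is at most $(\mu_j-1)(1-\mu_j^{-1})$, so the sum is at most $[g]^2$. The same argument applies to $g^{-1}$. ∎

With the notation of (1), let $J=(\hat L_1\Delta)^{-1}\hat L_2\Delta$. Its squared singular values are the variance ratios of $f_2$ to $f_1$.

**Lemma A.6.** *There is an absolute constant $C_1$ such that, with probability at least $1-e^{-3p}$,*
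$$T(\Sigma_1,\Sigma_2)^{1/2}\le C_1\{\sqrt M+e^{2ap}([J]+[J]^2)\},\tag{6}$$
*and, if $\Sigma_1=\Sigma_2$,*
$$\|J-I\|^2\le C_1p/\ell,\qquad[J]^2\le C_1\min\{M,\,p/(\ell a)\}.\tag{7}$$

*Proof.* Let $L_i$ be the Cholesky factor of $\Sigma_i$. By Bartlett's decomposition $\hat L_i=L_iH_i$, where $H_i$ is lower triangular with independent entries. In column $l$, with $\nu=n_i-l+1\ge\ell/2$, the diagonal entry is distributed as $\chi_\nu/\sqrt\nu$ and the entries below it are $\mathcal N(0,1/\nu)$.

By Gaussian concentration, every entry $\xi$ of $\sqrt\ell(H_i-I)$ satisfies $\mathbb Ee^{\xi^2/C}\le2$. By Markov's inequality, the sum of squares along any one diagonal of this matrix exceeds $tp$ with probability at most $2^pe^{-tp/C}$. Its strictly lower part has independent centred entries, so its norm is at most $C(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

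Hence, with probability at least $1-e^{-3p}$, the following holds for $i=1,2$. Each diagonal of $H_i-I$ has sum of squares at most $Cp/\ell$, and $\|H_i-I\|\le C\sqrt{p/\ell}\le1/8$. We work on this event.

For lower triangular $h$, write $h^{(a)}=\Delta^{-1}h\Delta=(e^{-a(j-l)}h_{jl})$. The matrix polynomial $w\mapsto(w^{j-l}h_{jl})$ has norm $\|h\|$ on the unit circle. By the maximum principle, $\|h^{(a)}\|\le\|h\|$. In particular $\|H_i^{(a)}-I\|\le\|H_i-I\|$. Summing over the diagonals also gives
$$\|H_i^{(a)}-I\|_F^2\le\frac{Cp}\ell\sum_{s=0}^{p-1}e^{-2as}\le\frac{Cp}{\ell}\min(p,2/a).$$
Under the null hypothesis $J-I=(H_1^{(a)})^{-1}(H_2^{(a)}-H_1^{(a)})$. Thus (7) follows from Lemma A.5(2).

In general, put $g=L_1^{-1}L_2$ and $\tilde g=H_1^{-1}gH_2$, so that $J=\tilde g^{(a)}$. Lemma A.5(3) gives
$$\|\tilde g^{\pm1}-I\|_F\le e^{ap}\|J^{\pm1}-I\|_F\le e^{ap}[J].$$
By part 2 of that lemma, $[\tilde g]\le4e^{2ap}([J]+[J]^2)$ and $[H_i]\le C\sqrt M$. Two applications of part 1 give $[g]\le16[\tilde g]+C\sqrt M$, which proves (6). ∎

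## B Proof of Main Results

**Proof of Proposition 2.3.** Write the data matrix of segment $i$ as $Z_iL_i^T$, where $Z_i$ is standard Gaussian and $L_iL_i^T=\Sigma_i$. Put $h_i=(Z_i^TZ_i/n_i)^{1/2}$ and $g=L_1^{-1}L_2$. The ratio statistic equals $[h_1^{-1}gh_2]^2$.

By (2) with $t=3\sqrt p$, both $\|h_i-I\|$ are at most $4\sqrt{p/\ell}\le1/2$ with probability at least $1-e^{-3p}$. On this event Lemma A.5 gives $[h_i]\le C\sqrt M$ and
$$([g]-C\sqrt M)/16\le[h_1^{-1}gh_2]\le16[g]+C\sqrt M.$$
Since $[g]^2=T(\Sigma_1,\Sigma_2)$, the result follows with $v$ a constant multiple of $M$. ∎

**Proof of Theorem 3.3.** Complexify the Hilbert space. Let $\gamma_j=\lambda_j^{1/2}-\lambda_j^{-1/2}$ for $j\le k$. Put $\Gamma=O_1\operatorname{diag}(\gamma_j)O_2$, where $O_1,O_2$ are independent uniform orthogonal matrices. Let $z\in G$ be the identity matrix with $\Gamma$ inserted in its lower left $k\times k$ corner.

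The matrix $zz^T$ is orthogonally similar to the direct sum of an identity matrix and $k$ matrices of order two. The $j$th of these has determinant $1$ and trace $2+\gamma_j^2=\lambda_j+\lambda_j^{-1}$. So for every $u\in G$, the pair
$$\Sigma_1=uu^T,\qquad\Sigma_2=(uz)(uz)^T$$
has the prescribed spectrum. Moreover
$$\rho=2\sum_j\gamma_j^2(2+\gamma_j^2)\ge4\|\Gamma\|_F^2.$$

A sample with covariance $uu^T$ is $Zu^T=Y(uN)^T$. Thus $m(u):=\mathbb E_{uu^T}\Psi$ is the expectation of
$$m_Y(u)=\mathbb E\{\Psi(Y(uN)^T)\mid Y\}.$$
Fix $Y$ with $\|Y\|^2\le9\ell$, and let $f(u)=\Psi(Yu^T)1_{\Omega_t}(u)$. Then $\|f\|_2^2\le|\Omega_t|$.

Right multiplication by $z$ adds $(\Gamma,0)$ to $B$, so it multiplies Fourier transforms by $e^{i\operatorname{tr}(\Gamma\Xi)}$. Averaging over $O_1,O_2$ gives
$$\mathbb E\{\operatorname{tr}(\Gamma\Xi)\}^2=\|\Gamma\|_F^2\|\Xi\|_F^2/k^2.$$
Take $R=\sqrt\rho/\eta$. Where $\|\Xi\|_F<k/R$, the mean of $|e^{i\operatorname{tr}(\Gamma\Xi)}-1|^2$ is at most $\eta^2/4$. Elsewhere it is at most $4$. Plancherel's theorem gives
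$$\mathbb E_\Gamma\|(P_Yf)(\cdot z)-P_Yf\|_2^2\le(\eta^2/4+4\|\Pi_RP_Y\|^2)\,|\Omega_t|.\tag{8}$$

For any fixed $y\in G$,
$$\|m_Y(uy)-(P_Yf)(uy)\|\le\mathbb P(uyN\notin\Omega_t\mid Y).$$
Let $u$ be uniform on $\Omega_t$, and take $y=I$ or $y=z$. By Lemma A.1 and bounded convergence, the right side tends to zero in mean square over $(u,\Gamma)$. Hence (8) implies
$$\limsup_{t\to\infty}\{\mathbb E_{u,\Gamma}\|m_Y(uz)-m_Y(u)\|^2\}^{1/2}\le\eta/2+2\|\Pi_RP_Y\|.$$

The root mean square on the left is at most $2$ for every $Y$ and $t$. By (2) and Lemma A.2, $\mathbb P(\|Y\|^2>9\ell)\le e^{-\ell/2}$. Minkowski's inequality, the reverse Fatou lemma and Lemma A.4 now give
$$\limsup_{t\to\infty}\{\mathbb E_{u,\Gamma}\|m(uz)-m(u)\|^2\}^{1/2}\le\frac\eta2+C\exp\left\{-\frac{cM}{\log(1+\rho/\eta^2)}\right\}+2e^{-\ell/2}.$$
For large $t$, some $u$ and $\Gamma$ therefore satisfy the bound in the theorem. ∎

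In both lower bounds we may assume, by symmetry, that the first segment has length $\ell$. For a Hilbert norm $|\cdot|$ and $\sigma>0$, let $\psi_\sigma$ be the Gaussian feature map. It takes values in the unit sphere of a separable Hilbert space and satisfies
$$\langle\psi_\sigma(x),\psi_\sigma(y)\rangle=\exp\{-|x-y|^2/(2\sigma^2)\}.$$

**Proof of Theorem 3.1, part 1.** By the Weierstrass theorem there is a polynomial $Q(t)=\sum_jb_jt^j$, depending only on $K$, such that
$$0\le Q\le1\text{ on }[0,1],\qquad Q\ge0.9\text{ on }[0,e^{-K^2/2}],\qquad Q\le0.1\text{ on }[e^{-1/2},1].$$
Let $\varphi=Q(e^{-D^2/(2v^2)})$. Its mean is at most $0.2$ under every null hypothesis, and at least $0.81$ under every change of size $\rho$.

Put $\kappa=\sum_j|b_j|\ge0.9$ and define
$$\Psi_1=\bigoplus_j(|b_j|/\kappa)^{1/2}\psi_v(\Phi_1)^{\otimes j},\qquad\Psi_2=\bigoplus_j\operatorname{sign}(b_j)(|b_j|/\kappa)^{1/2}\psi_v(\Phi_2)^{\otimes j}.$$
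For fixed data, regard these as functions of $\omega$. They are unit vectors in a Hilbert valued $L^2[0,1]$, and each depends on one segment only. By independence,
$$\mathbb E_{\Sigma_1,\Sigma_2}\varphi=\kappa\langle\mathbb E_{\Sigma_1}\Psi_1,\mathbb E_{\Sigma_2}\Psi_2\rangle.$$
Comparing $(\Sigma_1,\Sigma_2)$ with $(\Sigma_2,\Sigma_2)$ shows that every change of size $\rho$ satisfies
$$\|\mathbb E_{\Sigma_1}\Psi_1-\mathbb E_{\Sigma_2}\Psi_1\|\ge0.6/\kappa.$$

Apply Theorem 3.3 with $\eta=0.2/\kappa<1$. Assumption 2.1 ensures $2e^{-\ell/2}\le\eta$, so the middle term in that theorem is at least $\eta$. Hence
$$M\le C\log(1+\rho/\eta^2)\le C\eta^{-2}\log(1+\rho).$$
As $\eta$ depends only on $K$, this is the claim. ∎

**Proof of Theorem 3.1, part 2.** Let $D=\|\sqrt{f_1}-\sqrt{f_2}\|_{L^2}$, and let $\sigma_j$ be the singular values of $J$. A Gaussian integral gives
$$D^2=2-2e^{-S/2},\qquad S=\sum_j\log\cosh(\log\sigma_j).$$
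Thus $D^2\le S\le\frac12\sum_j\log^2\sigma_j\le[J]^2$.

Conversely, suppose $D\le1$. Then $S\le\log4$, so $S\le CD^2$ and every $\sigma_j$ lies in $[1/8,8]$. On that interval the summands of $S$ and $[J]^2$ are comparable. Therefore $[J]\le CD$.

Choose $a=C_1K^2p/\ell$, which is at most one by Assumption 2.1. Let $v^2=\min(C_1M,K^{-2})$, and work on the event of Lemma A.6. Under the null hypothesis, (7) gives $D\le v$.

For any $\Sigma_1,\Sigma_2$, the inequality $D\le Kv$ implies $D\le1$, and so $[J]\le C\min(\sqrt M,1)$. Then (6) gives
$$T(\Sigma_1,\Sigma_2)\le CMe^{4C_1K^2M}<e^{C'M}-1$$
for a sufficiently large $C'$ depending only on $K$. Every change of size at least $e^{C'M}-1$ therefore has $D>Kv$ on this event. ∎

**Proof of Theorem 3.2, part 1.** Rescale so that $v=1$, write $\|\cdot\|$ for the norm of $\mathcal E$, and put $\alpha=1/(20000d)$. By John's theorem there is a Euclidean norm with $\|x\|\le|x|\le\sqrt d\,\|x\|$.

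Let $\psi=\psi_\sigma$ with $\sigma=48d$. The second derivative of $\psi$ in a Euclidean unit direction has norm $\sqrt3/\sigma^2$. Hence
$$\|\psi(x)-\psi(y)-\psi'(y)(x-y)\|\le|x-y|^2/\sigma^2.\tag{9}$$
Let $\Psi=\psi(\Phi_1)$, again regarded as a function of $\omega$. We claim that
$$\|\mathbb E_{\Sigma_1}\Psi-\mathbb E_{\Sigma_2}\Psi\|\le\alpha\quad\Longrightarrow\quad\mathbb P_{\Sigma_1,\Sigma_2}(D>4)<0.9.\tag{10}$$

Assume the inequality on the left. Let $U_i$ and $U_i'$ be the two summaries when both segments have covariance $\Sigma_i$, with all four samples independent. Put $\beta=10\alpha$. By Markov's inequality, there is a set of seeds of probability at least $0.79$ on which, conditionally on the seed,
$$\mathbb P(\|U_i-U_i'\|>1)\le\beta\quad(i=1,2),\qquad\|\mathbb E\psi(U_1)-\mathbb E\psi(U_2)\|\le\beta.$$
Fix such a seed.

By Fubini's theorem there are points $w_i$ with $\mathbb P(\|U_i-w_i\|>1)\le\beta$. Let $m_i$ be the mean of $U_i$ conditional on $\|U_i-w_i\|\le1$. On that event $\|U_i-m_i\|\le2$, so (9) gives
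$$\|\mathbb E\psi(U_i)-\psi(m_i)\|\le2\beta+4d/\sigma^2.$$
It follows that
$$\|\psi(m_1)-\psi(m_2)\|\le5\beta+8d/\sigma^2<1/(3\sigma).$$
If $|m_1-m_2|\ge1/2$, the square of the left side would be at least $2-2e^{-1/(8\sigma^2)}\ge1/(8\sigma^2)$, which is impossible. So $\|m_1-m_2\|<1/2$.

Call a point $x$ good if $\mathbb P(\|U_2-x\|>1)\le0.1$. By Markov's inequality, $U_2'$ is good with probability at least $1-10\beta$. For good $x$, the unit balls about $x$ and $w_2$ intersect. Conditionally on $\|U_2-w_2\|\le1$, the distance $\|U_2-x\|$ is therefore at most $3$, and it exceeds $1$ with probability at most $0.2$. Jensen's inequality gives $\|m_2-x\|\le1.4$.

Consequently, with probability at least $1-11\beta$,
$$\|U_1-U_2'\|\le\|U_1-m_1\|+\|m_1-m_2\|+\|m_2-U_2'\|<3.9.$$
Averaging over the seed gives $\mathbb P_{\Sigma_1,\Sigma_2}(D>4)\le0.21+11\beta$. This proves (10).

Since $K\ge4$, every change of size $\rho$ must satisfy $\|\mathbb E_{\Sigma_1}\Psi-\mathbb E_{\Sigma_2}\Psi\|>\alpha$. Apply Theorem 3.3 with $\eta=\alpha/3$. If $2e^{-\ell/2}\ge\eta$, then $M\le\ell\le C\log d$. Otherwise the middle term is at least $\eta$, and
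$$M\le C\log d\cdot\log(1+\rho/\eta^2).$$
As $\rho\ge1$ and $d\ge2$, both cases give $M\le C\log d\cdot\log(d\rho)$. ∎

**Proof of Theorem 3.2, part 2.** Set
$$r=\tfrac12\log d,\qquad v=\frac1{4K},\qquad b=\frac8v,\qquad a=\frac{2C_1b^2p}{\ell r}\le1.$$
Use the seed to generate a unit rate Poisson process of points $(y,t)$ in $\mathbb R^p\times(0,\infty)$. Give the points independent uniform labels in $\{1,\dots,d\}$. Segment $i$ assigns to each point the score
$$S_i(y,t)=\max\{0,\ 1+r^{-1}\log(f_i(y)/t)\}.$$
Coordinate $j$ of $\Phi_i$ is the largest score among the points with label $j$. The locations $y$ of points with $S_i>0$ form a Poisson process of intensity $e^rf_i$, so there are finitely many. We condition on data in the event of Lemma A.6.

*No change.* Under $f_1$, the variable $\log(f_1/f_2)$ is distributed as
$$\tfrac12\sum_j\{(\mu_j-1)\xi_j^2-\log\mu_j\},$$
where the $\xi_j$ are independent standard normal variables and the $\mu_j$ are the eigenvalues of $(JJ^T)^{-1}$. Under $f_2$, the same holds for $\log(f_2/f_1)$ with the eigenvalues of $JJ^T$. In both cases the mean lies in $[0,[J]^2]$, as in the proof of Lemma A.5(3).

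By (7) and Assumption 2.1, we have $b\max_j|\mu_j-1|\le1/2$ and $[J]^2\le r/(2b^2)$. Also $\log\mathbb Ee^{x(\xi_j^2-1)}\le2x^2$ for $|x|\le1/4$. Chernoff's bound therefore gives
$$\mathbb P_{f_i}\{|\log(f_1/f_2)|>rv\}\le2\exp\{-brv+(b+b^2)[J]^2\}\le2e^{-7r}.$$
If $D>v$, some point with a positive score has $|\log(f_1/f_2)(y)|>rv$. The expected number of such points is at most $4e^{-6r}=4d^{-3}$. Including the exceptional event of Lemma A.6, the level is at most $4d^{-3}+e^{-3p}\le5d^{-3}$.

*A change.* If every singular value of $J$ lies in $[1/4,4]$, then $[J]^2\le Cp$. In that case (6) gives
$$T(\Sigma_1,\Sigma_2)\le Cp^2e^{4ap}\le Cp^2\exp(CM/\log d).$$
For any larger change, some singular value lies outside $[1/4,4]$. After exchanging the indices if necessary, there is then a linear functional $\phi$ with variance $1$ under $f_2$ and variance at least $16$ under $f_1$.

Consider the points with $|\phi(y)|>2\sqrt r$. The expected number of them with $S_2>0$ is at most $2e^re^{-2r}=2e^{-r}$. The number with $S_1\ge1/2$ is Poisson, with mean at least $e^{r/2}\,\mathbb P(|\xi_1|>\sqrt r/2)$. This mean tends to infinity with $r$.

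So for $d\ge C$, with probability at least $0.97$, there is a point with $S_1\ge1/2$ and $S_2=0$. Select one without looking at the labels. The probability that it shares its label with a point having $S_2>0$ is at most $e^r/d=e^{-r}$. If it does not, then $D\ge1/2>Kv$. The power is therefore at least $0.97-e^{-r}-e^{-3p}\ge0.9$. ∎
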